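\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,textwidth=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}

\title{Maximal transform orders and the limits of stochastic monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every family of increasing maps defines a transform order, and such orders are used to compare the finite sample distributions of statistics. We determine which transform orders can serve this purpose, among those that do not depend on the origin and the unit of measurement. For distributions with positive, locally Lipschitz densities, such an order admits a nontrivial stochastically monotone statistic, at some sample size, if and only if it implies one of four orders or their reverses. These are the usual stochastic order, the dispersive order, the convex transform order, and an order defined by cross-ratios of quantiles. The statistic is only assumed to be measurable. As consequences, we obtain impossibility results for several notions of kurtosis. We also give an exact and consistent test for each of the four orders, including a test of $(-1/2)$-concavity of a density.
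\end{abstract}

\textbf{Keywords}: cross-ratio, kurtosis, nonparametric test, Schwarzian derivative, stochastic dominance.

\section{Introduction}

The size and the unbiasedness of a test can often be established without computing any distribution, by showing that the test statistic increases stochastically when the parent distribution increases in a suitable order. \citet{lando} gave this argument a general form. Given a family $\cC$ of increasing maps, they say that $F$ dominates $G$ in the $\cC$-\textit{transform order} if $F^{-1}\circ G$ belongs to $\cC$. They prove that a functional $T$ which preserves this order satisfies $T(\F_n)\geq_{st}T(\G_n)$, where $\F_n$ and $\G_n$ are the empirical distribution functions. When $T$ preserves none of the known orders, they suggest designing a family $\cC$ for it.

We ask how much room there is for such designs. Which families $\cC$ admit any stochastically monotone statistic at all? We answer this question for the orders that do not depend on the origin and the unit of measurement. This entails no loss when the statistic is location-scale invariant or equivariant.

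Three such orders are classical, and they describe location, dispersion and skewness \citep{vanzwet,oja}. They require the derivative of $F^{-1}\circ G(x)-x$ of order $0$, $1$ or $2$ to be non-negative. \citet{oja} continued this sequence to all higher derivatives, and noted that its next member is not transitive. \citet{eberl} showed that no family of functionals characterizes that member, and observed that no functional preserves it strictly. These results concern particular orders, and they do not say whether other families might give an unending hierarchy of shape characteristics.

Our main result, Theorem~\ref{main} in Section~\ref{sec:main}, shows that the hierarchy has exactly four levels. If any statistic that is not almost everywhere constant is stochastically monotone, then so is, up to sign, one of the following: one observation, the spacing of two observations, the ratio of the spacings of three, or the cross-ratio of four. The reason is an approximation result, Theorem~\ref{dense}: if none of these four quantities is monotone, then compositions of maps in $\cC$ approximate every increasing map.

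Several ingredients are classical. The maps that increase cross-ratios are the monotone matrix functions of order two \citep{lowner34,dobsch}, and their link with the Schwarzian derivative is a standard tool in dynamics \citep{demelo}. The Schwarzian derivative of a distribution function is considered by \citet{ataei}. The number four reflects Lie's theorem that a finite-dimensional transitive Lie algebra of vector fields on the line has dimension at most three. The closest precedents of Theorem~\ref{dense} known to us are the work of \citet{loewner64}, who studied semigroups containing the M\"obius maps through their infinitesimal generators, and that of \citet{giblin}, who proved that the M\"obius group is a maximal closed group of orientation-preserving circle homeomorphisms. Our use of a cone of vector fields comes from control theory \citep{jurdjevic}; see \citet{cheng} for affine invariant families of fields. In our setting, the family need not contain inverses, flows or even affine maps, and its members need not be twice differentiable everywhere. The vector fields have to be constructed from the maps.

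In Section~\ref{sec:shape} we apply the classification to measures of shape. In particular, no member of Oja's sequence beyond skewness admits a nontrivial monotone statistic. In Section~\ref{sec:tests} we construct goodness-of-fit tests for the four orders.

\section{Main results}
\label{sec:main}

Let $\cD$ be the family of real maps $\phi$, each defined on its own open interval, whose derivative is positive and locally Lipschitz. This family is closed under restriction, composition and inversion. Affine and M\"obius maps are always understood to be increasing. Thus a M\"obius map is a member of $\cD$ with derivative $\ell^{-2}$, where $\ell>0$ is a polynomial of degree at most one.

Let $\cF$ be the family of continuous distribution functions $F$ whose restriction to $S_F=\{x:0<F(x)<1\}$ belongs to $\cD$. If $Y$ has distribution $G\in\cF$, and the domain of $\phi\in\cD$ contains $S_G$, then the distribution of $\phi(Y)$, denoted by $\phi_\#G$, belongs to $\cF$.

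\begin{definition}\label{order}
Let $\cC\subset\cD$ and $F,G\in\cF$. We write $F\geq_{\cC}G$ if $F^{-1}\circ G|_{S_G}$ is the restriction of a member of $\cC$. The family $\cC$ is \textit{unit-free} if $A^{-1}\circ\phi\circ A\in\cC$ for every $\phi\in\cC$ and every affine map $A$.
\end{definition}

The relation $\geq_{\cC}$ is the extended transform order of \citet{lando}. We do not assume that it is reflexive or transitive. If $\cC$ is unit-free, a comparison is unaffected when the same change of origin and unit is applied to both variables.

\begin{definition}
A functional $\beta:\cF\to\R$ is \textit{isotonic} if $F\geq_{\cC}G$ implies $\beta(F)\geq\beta(G)$. A \textit{statistic} is a symmetric Borel function $T:\R^n\to\R$, and $T(\F_n)$ denotes its value at a random sample from $F$. It is \textit{stochastically monotone} if $F\geq_{\cC}G$ implies $T(\F_n)\geq_{st}T(\G_n)$. It is \textit{trivial} if it is constant Lebesgue almost everywhere.
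\end{definition}

\subsection{Four transform orders}

For $x_1<x_2<x_3<x_4$, define
\begin{equation*}
\rho_1=x_1,\qquad \rho_2=x_2-x_1,\qquad \rho_3=\frac{x_3-x_2}{x_2-x_1},\qquad
\rho_4=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_2)(x_4-x_1)}.
\end{equation*}
The cross-ratio $\rho_4$ is invariant under M\"obius maps.

\begin{definition}
For $k=1,\ldots,4$, let $\cC_k^+$ be the family of maps $\phi\in\cD$ such that
\begin{equation*}
\rho_k(\phi(x_1),\ldots,\phi(x_k))\geq\rho_k(x_1,\ldots,x_k)
\end{equation*}
for all $x_1<\cdots<x_k$ in the domain of $\phi$. Define $\cC_k^-$ by the reverse inequality.
\end{definition}

These eight families are unit-free and closed under composition, and inversion exchanges $\cC_k^+$ with $\cC_k^-$. The families $\cC_1^+$, $\cC_2^+$ and $\cC_3^+$ consist of the maps with $\phi(x)\geq x$, the maps with $\phi'\geq1$, and the convex maps. They generate the usual stochastic, the dispersive and the convex transform orders. We call the order generated by $\cC_4^+$ the \textit{cross-ratio order}, and denote it by $\geq_{cr}$. The following characterization is classical; we include a proof under our smoothness assumption.

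\begin{lemma}\label{cross}
Let $\phi\in\cD$ and $w=(\phi')^{-1/2}$. Then $\phi\in\cC_4^+$ if and only if $w$ is concave, and $\phi\in\cC_4^-$ if and only if $w$ is convex.
\end{lemma}

\begin{proof}
Let $\phi\in\cC_4^+$. Taking $x_1=a$, $x_4=b$, and letting $x_2\to a$, $x_3\to b$, we obtain
\begin{equation*}
\int_a^bw^{-2}=\phi(b)-\phi(a)\leq\frac{b-a}{w(a)w(b)}=\int_a^b\ell^{-2},
\end{equation*}
where $\ell$ is the chord of $w$ over $[a,b]$. If $w$ were not concave, we could choose $a,b$ with $w<\ell$ throughout $(a,b)$, a contradiction.

Conversely, let $w$ be concave and fix $x_1<\cdots<x_4$. Choose a M\"obius map $M$, defined on $[\phi(x_1),\phi(x_4)]$, such that $\psi=M\circ\phi$ fixes $x_1,x_2,x_4$. If $M'=\ell^{-2}$, then $\tilde w=(\psi')^{-1/2}=(\ell\circ\phi)w$. Since $\phi'=w^{-2}$, differentiation gives $\tilde w''=(\ell\circ\phi)w''$ in the sense of measures, so $\tilde w$ is concave. If $\psi(x_3)>x_3$, the mean value theorem gives $a<b<c$ with $\tilde w(a)=1$, $\tilde w(b)<1$ and $\tilde w(c)>1$, which is impossible. Hence $\psi(x_3)\leq x_3$. As $\rho_4$ is M\"obius invariant and decreasing in its third argument, $\phi\in\cC_4^+$. The second statement follows by reversing the inequalities.
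\end{proof}

For smooth $\phi$, the function $-2w''/w$ is the Schwarzian derivative $\phi'''/\phi'-\frac32(\phi''/\phi')^2$. A cubic polynomial on a short interval can give any prescribed signs to $\phi(x)-x$, $\phi'-1$, $\phi''$ and $w''$. Therefore, none of the eight families contains another.

\subsection{Approximation by compositions}

Fix a unit-free family $\cC\subset\cD$. A \textit{word} is a finite composition of members of $\cC$, the empty word being the identity. Let $\cS$ be the family of $C^1$ maps with positive derivative, defined on open intervals, that are $C^1(K)$ limits of words on every compact interval $K$ of their domain. Then $\cS$ contains $\cC$, and it is closed under restriction, composition and affine conjugation. It also contains every map with positive derivative that is, on each compact interval of its domain, a $C^1$ limit of members of $\cS$.

Let $W$ be the set of functions $v\in C^\infty(\R)$ for which there are $\epsilon_j\downarrow0$ and $\phi_j\in\cS$ with
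\begin{equation*}
(\phi_j-\id)/\epsilon_j\to v\quad\text{in }C^1_{loc}.
\end{equation*}
Here and below, convergence in $C^1_{loc}$ includes the requirement that the domains eventually contain each compact set. We write $e^{tv}$ for the time $t$ map of the equation $\dot x=v(x)$, on the interval where it is defined.

\begin{lemma}\label{cone}
If $v\in W$ and $t>0$, then $e^{tv}\in\cS$. The set $W$ is a convex cone, closed in $C^\infty(\R)$ under $C^1_{loc}$ convergence, and invariant under $v\mapsto v\circ A$ for affine $A$. Moreover, $W\cap(-W)$ is closed under the bracket $[u,v]=uv'-u'v$.
\end{lemma}

\begin{proof}
We first recall the convergence of Euler's scheme. Let $v_s(x)$ be smooth in $(s,x)$, and suppose that the solution of $\partial_s\theta_s=v_s\circ\theta_s$, $\theta_0=\id$, exists on a compact interval $K$ for $0\leq s\leq t$. Let $N=\lfloor t/\epsilon\rfloor$, and let $\chi_i=\id+\epsilon v_{i\epsilon}+o(\epsilon)$ in $C^1_{loc}$, uniformly in $i<N$. By the discrete Gronwall inequality, the iterates $x_{i+1}=\chi_i(x_i)$ satisfy $\max_{i\leq N}|x_i-\theta_{i\epsilon}(x_0)|\to0$ as $\epsilon\to0$, uniformly in $x_0\in K$. Consequently,
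\begin{equation*}
\sum_{i<N}\log\chi_i'(x_i)=\epsilon\sum_{i<N}v_{i\epsilon}'(x_i)+o(1)\to\int_0^tv_s'(\theta_s(x_0))\,ds=\log\theta_t'(x_0),
\end{equation*}
again uniformly. That is,
\begin{equation}\label{euler}
\chi_{N-1}\circ\cdots\circ\chi_0\to\theta_t\quad\text{in }C^1(K).
\end{equation}
Taking $\epsilon=\epsilon_j$ and $\chi_i=\phi_j$ for all $i$ proves the first statement.

Positive multiples are obtained by rescaling $\epsilon_j$, closedness by a diagonal argument, and affine invariance by conjugation. The statements on sums and brackets follow from the $C^1_{loc}$ expansions
\begin{equation*}
e^{tv}\circ e^{tu}=\id+t(u+v)+O(t^2),\qquad
e^{-tv}\circ e^{-tu}\circ e^{tv}\circ e^{tu}=\id+t^2[u,v]+O(t^3).\qedhere
\end{equation*}
\end{proof}

The next three lemmas produce the polynomials of degree at most three in $W$.

\begin{lemma}\label{affine}
Suppose that $\cC$ has a non-affine member and is contained in none of $\cC_1^\pm$, $\cC_2^\pm$. Then $\cS$ contains all affine maps.
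\end{lemma}

\begin{proof}
Call $(d,\lambda)$ \textit{admissible} if $d=\phi(x_0)-x_0\neq0$ and $\lambda=\phi'(x_0)$ for some $\phi\in\cC$ and some $x_0$. For $t>0$ and $p\in\R$, the conjugate of $\phi$ by $A(y)=x_0+(y-p)/t$ is the map
\begin{equation*}
p+x\mapsto p+td+t\bigl(\phi(x_0+x/t)-\phi(x_0)\bigr).
\end{equation*}
The last term does not depend on $p$, and it tends to $\lambda x$ in $C^1_{loc}$ as $t\to\infty$.

Take admissible pairs $(d_i,\lambda_i)$, $i=1,\ldots,m$, such that both signs occur among the $d_i$, and fix $b\in\R$. The equation $\sum t_id_i=b$ has solutions with $\min t_i$ arbitrarily large. Compose the corresponding conjugates, with $p_1=0$ and $p_{i+1}=p_i+t_id_i$. The large translations cancel, and the resulting words converge to $x\mapsto b+\lambda_1\cdots\lambda_mx$.

It remains to show that these slopes are dense in $(0,\infty)$. Let $\Lambda$ be the closed additive semigroup generated by the numbers $\log\lambda$, with $(d,\lambda)$ admissible. A point where $\phi'\neq1$ is a limit of points not fixed by $\phi$. Hence $\Lambda$ contains all nonzero values of $\log\phi'$, for $\phi\in\cC$. These values have both signs, because $\cC$ is contained in neither of $\cC_2^\pm$. They also include a nondegenerate interval, because some $\phi$ is not affine. The positive integer multiples of this interval cover a half-line, and adding multiples of a value of the opposite sign gives $\Lambda=\R$.

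Finally, since $\cC$ is contained in neither of $\cC_1^\pm$, there are two admissible pairs whose values of $d$ have opposite signs. Appending them to any list meets the sign requirement and multiplies the slope by a fixed constant.
\end{proof}

\begin{lemma}\label{mobius}
Suppose that $\cS$ contains all affine maps and that $\cC$ is contained in neither of $\cC_3^\pm$. Then $W$ contains all polynomials of degree at most two, and $\cS$ contains all M\"obius maps.
\end{lemma}

\begin{proof}
Clearly $\pm1,\pm x\in W$. Let $\phi\in\cC$ be not concave. Since $\phi'$ is locally Lipschitz, $\phi''(x_0)$ exists and is positive at some $x_0$. Then, in $C^1_{loc}$ as $h\downarrow0$,
\begin{equation*}
\frac{\phi(x_0+hx)-\phi(x_0)}{h\phi'(x_0)}=x+h\,\frac{\phi''(x_0)}{2\phi'(x_0)}\,x^2+o(h).
\end{equation*}
The left-hand side belongs to $\cS$, so $x^2\in W$. A non-convex member of $\cC$ gives $-x^2\in W$ in the same way. By Lemma~\ref{cone}, $\cS$ contains the map $x/(1-tx)$, defined on $\{x:tx<1\}$, for every real $t$. Every M\"obius map is obtained from one of these by composition with affine maps and restriction.
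\end{proof}

The same argument is not available for the cubic term, since $\phi$ may have no third derivative at any point. We replace it by averaging many translates of $\phi$ through composition.

\begin{lemma}\label{cubic}
Under the assumptions of Lemma~\ref{mobius}, suppose also that $\cC$ is contained in neither of $\cC_4^\pm$. Then $\pm x^3\in W$.
\end{lemma}

\begin{proof}
Fix $\sigma\in\{-1,1\}$. By Lemma~\ref{cross}, there is $\phi\in\cC$ such that $\sigma w$ is not convex, where $w=(\phi')^{-1/2}$. We prove that $\sigma x^3\in W$.

\textit{Step 1: normalization.} There is an interval $[a,b]$ on which $\sigma(w-\ell)$ takes a positive value, where $\ell$ is the chord of $w$. For small $c>0$, the function $\sigma(w-\ell)+c(x-a)(x-b)$ attains its maximum over $[a,b]$ at an interior point $\xi$. Therefore
\begin{equation*}
\sigma(\ell_0(x)-w(x))\geq c(x-\xi)^2,\qquad x\in[a,b],
\end{equation*}
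for a polynomial $\ell_0$ of degree at most one with $\ell_0(\xi)=w(\xi)$. Near $\xi$, define the M\"obius map $M(x)=\int_\xi^x\ell_0^{-2}$, and put $\psi=\phi\circ M^{-1}-\phi(\xi)$. Then $\psi\in\cS$, $\psi(0)=0$ and $\psi'\circ M=(\ell_0/w)^2$. Hence, on some interval $[-h_0,h_0]$,
\begin{equation*}
\psi'=1+\sigma u,\qquad u(0)=0,\qquad u(y)\geq c_1y^2,
\end{equation*}
where $c_1>0$ and $u$ is Lipschitz, with constant $L$, say.

\textit{Step 2: choice of scales.} For $0<h\leq h_0$, let $u_h(x)=u(hx)$ and $m(h)=\int_{-1}^1u_h$. Then $c_2h^2\leq m(h)\leq Lh$, with $c_2>0$. Let $\omega(R)=\max(R^{1/2},R^3)$, so that $\omega(RR')\leq\omega(R)\omega(R')$. For $0<t\leq h_0$, the function $h\mapsto m(h)/\omega(h/t)$ is positive and continuous, and it tends to $0$ at $0$. Let $h_t\in(0,h_0]$ maximize it. Then
\begin{equation*}
m(Rh_t)\leq\omega(R)\,m(h_t),\qquad 0<R\leq h_0/h_t.
\end{equation*}
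Moreover, $c_2t^2\leq m(t)\leq m(h_t)/\omega(h_t/t)\leq Lt^3/h_t^2$, so $h_t\to0$ as $t\to0$. From now on, write $h=h_t$ and $\epsilon=m(h)$. We have
\begin{equation}\label{mass}
\int_{-R}^Ru_h=R\,m(Rh)\leq R\,\omega(R)\,\epsilon,\qquad 0<R\leq h_0/h.
\end{equation}
Thus, along a sequence $t\to0$, the measures $\epsilon^{-1}u_h(x)\,dx$ converge vaguely to a locally finite measure $\mu$ on $\R$. It satisfies $\mu([-1,1])\geq1$, and $\mu((-R,R))\leq R^{3/2}$ for $R\leq1$. So $\mu$ is not a multiple of Lebesgue measure, and some mollification of $\mu$ is not constant. In other words, there is a smooth probability density $\kappa$, positive on an interval $(-r,r)$ and zero elsewhere, such that
\begin{equation*}
q(x)=\int\kappa(z-x)\,\mu(dz)
\end{equation*}
is not constant. A non-negative concave function on $\R$ is constant, so $q''(\eta)>0$ at some point $\eta$.

\textit{Step 3: averaging.} The map $\psi_h(x)=\psi(hx)/h=x+\sigma\int_0^xu_h$ belongs to $\cS$. Put $N=\lceil\sqrt h/\epsilon\rceil$ and $\gamma=N\epsilon$. Since $\epsilon\leq Lh$, we have $\gamma\to0$ and $h=o(\gamma)$. Let $B:[0,1]\to[-r,r]$ be the quantile function of $\kappa$, and let $b_i=B(i/N)$. Define $\Psi\in\cS$ by $\Psi(x)=x_N$, where
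\begin{equation*}
x_0=x,\qquad x_{i+1}=\psi_h(x_i+b_i)-b_i,\quad 0\leq i<N.
\end{equation*}
The following estimates are uniform for $x$ in a fixed compact set.

By \eqref{mass}, $x_{i+1}-x_i=O(\epsilon)$ as long as $|x_i-x|\leq1$. Since $N\epsilon\to0$, this eventually holds for all $i<N$, and $\Psi(x)$ is defined. Let $e$ be the piecewise linear function on $[0,1]$ with $e(i/N)=x_i-x$. Both $e$ and $e'$ are $O(\gamma)$. Since $B'=1/\kappa(B)$ is bounded away from zero, the absolutely continuous function $z(s)=x+B(s)+e(s)$ is eventually strictly increasing. Also $z(i/N)=x_i+b_i$, and the range of $z$ is bounded.

On this range $0\leq u_h=O(h)$, and $u_h$ has Lipschitz constant $Lh$. Hence $u_h\circ z$ has total variation $O(h)$, and
\begin{equation}\label{logder}
\log\Psi'(x)=\sum_{i<N}\log\bigl(1+\sigma u_h(z(\tfrac iN))\bigr)
=\sigma(1+O(h))\left(N\int_0^1u_h(z(s))\,ds+O(h)\right).
\end{equation}
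For almost every $s$,
\begin{equation*}
\frac1{z'(s)}=\frac{\kappa(B(s))}{1+e'(s)\kappa(B(s))}=\kappa(z(s)-x)+O(\gamma).
\end{equation*}
Outside the range $[x-r,\,x+r+e(1)]$ of $z$, the function $\kappa(\cdot-x)$ is $O(\gamma)$. A change of variables and \eqref{mass} now give
\begin{equation*}
\int_0^1u_h(z(s))\,ds=\int u_h(z)\kappa(z-x)\,dz+O(\gamma\epsilon)=\epsilon\,(q(x)+o(1)).
\end{equation*}
The last step is uniform in $x$, because the translates of $\kappa$ are equicontinuous. Substituting into \eqref{logder}, and using $h=o(\gamma)$, we get $\log\Psi'=\sigma\gamma(q+o(1))$. Therefore $(\Psi-\Psi(0)-\id)/\gamma$ converges in $C^1_{loc}$ to $v(x)=\sigma\int_0^xq$, and $v\in W$.

\textit{Step 4: conclusion.} Let $P$ be the second order Taylor polynomial of $v$ at $\eta$. By Lemmas~\ref{cone} and~\ref{mobius}, the function $\delta^{-3}(v-P)(\eta+\delta x)$ belongs to $W$ for every $\delta>0$. As $\delta\to0$, it converges in $C^1_{loc}$ to $\sigma q''(\eta)x^3/6$. Hence $\sigma x^3\in W$.
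\end{proof}

\begin{theorem}\label{dense}
If a unit-free family $\cC\subset\cD$ is contained in none of the eight families $\cC_k^\pm$, then $\cD\subset\cS$.
\end{theorem}

\begin{proof}
Since $\cC\not\subset\cC_3^+$, it has a non-affine member. By Lemmas~\ref{affine}--\ref{cubic}, the linear space $W\cap(-W)$ contains $1,x,x^2,x^3$. As $[x^2,x^j]=(j-2)x^{j+1}$, it contains all polynomials. Since $W$ is closed, $W=C^\infty(\R)$.

Let $\theta$ be a smooth diffeomorphism of $\R$ that equals the identity outside a compact set. The maps $\theta_s=(1-s)\,\id+s\theta$ solve $\partial_s\theta_s=v_s\circ\theta_s$, where $v_s=(\theta-\id)\circ\theta_s^{-1}$. Applying \eqref{euler} with $\chi_i=e^{\epsilon v_{i\epsilon}}\in\cS$ and $t=1$, we get $\theta\in\cS$. Finally, on each compact interval of its domain, a member of $\cD$ is a $C^1$ limit of such maps $\theta$.
\end{proof}

\subsection{Classification results}

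Two further lemmas transfer Theorem~\ref{dense} from maps to statistics. Continuity of a functional always refers to the total variation distance. This mild requirement is met by quantiles and by the power function of every test.

\begin{lemma}\label{transfer}
Let $\beta$ be continuous and isotonic with respect to $\geq_{\cC}$. If $\phi\in\cS\cap\cD$, $G\in\cF$, and the domain of $\phi$ contains $S_G$, then $\beta(\phi_\#G)\geq\beta(G)$.
\end{lemma}

\begin{proof}
Let $H$ be $G$ conditioned on a compact interval $K\subset S_G$, and let the words $\Phi_j$ converge to $\phi$ in $C^1(K)$. Applying isotonicity to each letter gives $\beta((\Phi_j)_\#H)\geq\beta(H)$. The density of $(\Phi_j)_\#H$ converges to that of $\phi_\#H$ at all points except, possibly, the endpoints of $\phi(K)$. By Scheff\'e's theorem, $\beta(\phi_\#H)\geq\beta(H)$. Now let $K$ increase to $S_G$.
\end{proof}

The second lemma is the completeness of order statistics \citep{lehmann}.

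\begin{lemma}\label{complete}
Let $I$ be an open interval and $U$ a bounded symmetric Borel function on $I^n$. If $\E\,U(\G_n)=0$ for every $G\in\cF$ with $S_G\subset I$, then $U=0$ almost everywhere.
\end{lemma}

\begin{proof}
The densities of these distributions are dense in $L^1$ among all densities on $I$. By homogeneity, $\int U(x)\prod_ig(x_i)\,dx=0$ for every integrable $g\geq0$. Take $g=\sum_{j=1}^nc_j1_{J_j}$, with $c_j\geq0$ and bounded intervals $J_j\subset I$. The coefficient of $c_1\cdots c_n$ shows that $U$ integrates to zero over every box $J_1\times\cdots\times J_n$.
\end{proof}

\begin{theorem}\label{main}
For a unit-free family $\cC\subset\cD$, the following are equivalent.
\begin{enumerate}
\item For some $n$, there is a nontrivial statistic that is stochastically monotone with respect to $\geq_{\cC}$.
\item There is a nonconstant continuous functional that is isotonic with respect to $\geq_{\cC}$.
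\item $\cC\subset\cC_k^+$ or $\cC\subset\cC_k^-$, for some $k\in\{1,2,3,4\}$.
\end{enumerate}
When these conditions hold, one may take $n\leq4$ in condition 1.
\end{theorem}

\begin{proof}
Let $T$ be as in condition 1, and put $\beta_t(F)=P(T(\F_n)>t)$. Each $\beta_t$ is isotonic, and it is Lipschitz in total variation. If every $\beta_t$ were constant, Lemma~\ref{complete}, applied to $1_{\{T>t\}}-\beta_t$, would show that each set $\{T>t\}$ is null or has null complement. Then $T$ would be trivial. So condition 2 holds.

Suppose that condition 3 fails, and let $\beta$ be continuous and isotonic. For any $F,G\in\cF$, Theorem~\ref{dense} gives $F^{-1}\circ G|_{S_G}\in\cS$, and Lemma~\ref{transfer} gives $\beta(F)\geq\beta(G)$. Hence $\beta$ is constant, and condition 2 fails.

Finally, let $\cC\subset\cC_k^\pm$, and let $T$ be $\pm\rho_k$ evaluated at an ordered sample of size $k$. If $F\geq_{\cC}G$, the map $F^{-1}\circ G$ turns a sample from $G$ into a sample from $F$ without decreasing $T$. This is the coupling of \citet{lando}, and it gives condition 1.
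\end{proof}

Thus the eight families $\cC_k^\pm$ are exactly the maximal unit-free families for which a stochastic monotonicity result exists. The obstruction does not depend on the method of proof, since condition 1 only compares distributions and does not ask that $T$ increase sample by sample.

\section{Stochastic behavior of shape measures}
\label{sec:shape}

We now start from a statistic $T$ and look for an order that suits it. Let $\cC_T$ be the family of maps $\phi\in\cD$ such that
\begin{equation*}
T(\phi(Y_1),\ldots,\phi(Y_n))\geq_{st}T(Y_1,\ldots,Y_n)
\end{equation*}
whenever the sample comes from some $G\in\cF$ with $S_G$ contained in the domain of $\phi$. Then $T$ is stochastically monotone with respect to $\geq_{\cC}$ if and only if $\cC\subset\cC_T$, whether or not $\cC$ is unit-free.

\subsection{Equivariant and invariant statistics}

Call $T$ \textit{equivariant} if, for every affine $A$, there is a non-decreasing function $\tau_A$ such that $T(Ax_1,\ldots,Ax_n)=\tau_A(T(x_1,\ldots,x_n))$. Call it \textit{invariant} if every $\tau_A$ is the identity. The usual measures of location, dispersion and shape are equivariant.

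\begin{corollary}\label{equiv}
If $T$ is nontrivial and equivariant, then $\cC_T$ is contained in one of the families $\cC_k^\pm$. If $T$ is also invariant, then $k\in\{3,4\}$, and every bijection of $\R$ in $\cC_T$ is convex or concave.
\end{corollary}

\begin{proof}
Let $\phi\in\cC_T$. Applying $\tau_{A^{-1}}$ to the defining relation for the sample $AY_1,\ldots,AY_n$ gives $A^{-1}\circ\phi\circ A\in\cC_T$. So $\cC_T$ is unit-free, and Theorem~\ref{main} applies. If $T$ is invariant, $\cC_T$ contains all affine maps, which excludes $k=1,2$. A positive concave function on $\R$ is constant, so, by Lemma~\ref{cross}, a bijection of $\R$ in $\cC_4^+$ is affine. The same holds in $\cC_4^-$, by inversion.
\end{proof}

For instance, the maps $\sinh x$ and $xe^{hx^2/2}$, $h>0$, are commonly used to make tails heavier. By Corollary~\ref{equiv}, no nontrivial invariant statistic, at any sample size, increases stochastically under either map for all parent distributions.

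\subsection{Kurtosis and higher orders}

For $r\geq3$, Oja's order of degree $r$ is generated by the $r$-convex maps, that is, those whose divided differences of order $r$ are non-negative. The concave-convex order of \citet{eberl} is generated by the maps that are concave to the left of some point and convex to its right, where the point may be an endpoint of the domain.

\begin{corollary}\label{ojacor}
For Oja's order of any degree $r\geq3$, and for the concave-convex order, every continuous isotonic functional is constant and every stochastically monotone statistic is trivial.
\end{corollary}

\begin{proof}
Each of these families is unit-free and contains the affine maps, which excludes $\cC_1^\pm$ and $\cC_2^\pm$. It contains $x^2$ on $(0,\infty)$, which excludes $\cC_3^-$ and $\cC_4^+$, and $-x^2$ on $(-\infty,0)$, which excludes $\cC_3^+$. It also contains $\tan x$ on $(0,\pi/2)$, for which $w=\cos x$, and this excludes $\cC_4^-$.
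\end{proof}

Call an invariant statistic \textit{of kurtosis type} if it is nontrivial, unchanged when the sample is multiplied by $-1$, and continuous at every sample whose entries are not all equal. For $n\geq4$, examples are the sample kurtosis, the sample $L$-kurtosis and the Shapiro--Wilk statistic. No useful transform order can be designed for any of them.

\begin{proposition}\label{kurt}
If $T$ is of kurtosis type, then $\cC_T$ contains only affine maps.
\end{proposition}

\begin{proof}
Suppose that $\phi\in\cC_T$ is not affine. The map $-\phi(-x)$ also belongs to $\cC_T$, so $\cC_T$ has a non-convex member and a non-concave member. Apply Lemmas~\ref{mobius} and~\ref{transfer} with $\cC=\cC_T$ and the functionals $\beta_t(F)=P(T(\F_n)>t)$. Using a M\"obius map $M$ and its inverse, we get $\beta_t(M_\#G)=\beta_t(G)$ whenever the domain of $M$ contains $S_G$. By Lemma~\ref{complete}, for all rational $t$, and by continuity, $T(Mx_1,\ldots,Mx_n)=T(x_1,\ldots,x_n)$ for all $x_1<\cdots<x_n$ in that domain.

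Take $M(y)=\delta/(x_n+\delta-y)$ and let $\delta\downarrow0$. Then $T(x_1,\ldots,x_n)=T(0,\ldots,0,1)$, so $T$ is trivial, a contradiction.
\end{proof}

\subsection{Some remarks on the assumptions}

The kurtosis order of \citet{vanzwet} is not covered by Corollary~\ref{ojacor}, because it only compares symmetric distributions. If $F$ and $G$ are symmetric about $0$, it requires that $F^{-1}\circ G$ be convex to the right of $0$. The population kurtosis preserves this order, but the sample version does not inherit the property.

\begin{proposition}
No statistic of kurtosis type is stochastically monotone with respect to van Zwet's order on the symmetric distributions in $\cF$.
\end{proposition}

\begin{proof}
Suppose that $T$ is such a statistic. Let $Z=(Z_1,\ldots,Z_n)$ be a sample from $G\in\cF$ with $S_G=\R$, and let $\zeta=(\zeta_1,\ldots,\zeta_n)$ be independent symmetric signs, independent of $Z$. For $a>0$, the variables $Y_i=\zeta_i(a+Z_i)$ have a symmetric distribution in $\cF$. The map $\theta_a(y)=y/\sqrt a+2e^{-a}\sinh y$ is odd, and it is convex on $(0,\infty)$. So $T(\theta_a(Y))\geq_{st}T(Y)$, where maps act coordinatewise.

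Let $a\to\infty$, and note that $\theta_a(a+z)-\sqrt a\to e^z$. If the signs all agree, then $T(Y)=T(Z)$ and $T(\theta_a(Y))\to T(e^Z)$ almost surely. Otherwise, both statistics converge to $T(\zeta)$. The usual stochastic order is preserved by weak limits. Cancelling the common component of the two limiting mixtures gives $T(e^Z)\geq_{st}T(Z)$. Distributions with $S_G=\R$ are dense in $\cF$ in total variation, so the exponential map belongs to $\cC_T$. This contradicts Proposition~\ref{kurt}.
\end{proof}

Unit-freeness cannot be omitted from Theorem~\ref{main}. The star-shaped maps on positive intervals include $ax$ for $a>0$, $x^2$, $\tan x$ and $x^3/(1+x^2)$, so they lie in none of the eight families. Nevertheless, the sample Gini index is stochastically monotone for the star order \citep{lando}. The star order appears when Theorem~\ref{main} is applied to logarithms: among the families on $(0,\infty)$ that are closed under conjugation by $x\mapsto bx^a$, $a,b>0$, it takes the place of the dispersive order. We do not classify the families that are closed only under changes of scale, such as the superadditive maps. Our results also do not cover maps with corners or singular maps.

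\section{Application to goodness-of-fit tests}
\label{sec:tests}

Let $G\in\cF$ be known, and let $\cC$ be one of the families $\cC_k^\pm$. We test $\mathcal{H}_0:F\geq_{\cC}G$ against all other $F\in\cF$, using a random sample with order statistics $X_{(1)}<\cdots<X_{(n)}$, where $n\geq k$.

\subsection{Testing the four orders}

Put $\rho=\pm\rho_k$, with the sign of $\cC$. For $\mathbf{i}=(i_1<\cdots<i_k)$, let $K_{\mathbf{i}}$ be the distribution function of $\rho(X_{(i_1)},\ldots,X_{(i_k)})$ when $F=G$. In the spirit of multiscale testing \citep{dumbgen}, define
\begin{equation*}
T_{\cC}(\F_n)=\min_{\mathbf{i}}K_{\mathbf{i}}\bigl(\rho(X_{(i_1)},\ldots,X_{(i_k)})\bigr).
\end{equation*}
The level sets of $\rho$ are null, so each term of the minimum is uniformly distributed when $F=G$. Hence $T_{\cC}(\G_n)$ has no atoms. For $\alpha\in(0,1)$, we may therefore choose $c_{\alpha,n}$ with $P(T_{\cC}(\G_n)\leq c_{\alpha,n})=\alpha$. We reject $\mathcal{H}_0$ when $T_{\cC}(\F_n)\leq c_{\alpha,n}$.

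\begin{proposition}\label{test}
The test has size $\alpha$, and $G$ is least favorable. It is unbiased against the alternatives with $G\geq_{\cC}F$, and it is consistent against every alternative in $\cF$.
\end{proposition}

\begin{proof}
Applying a member of $\cC$ to the sample does not decrease $T_{\cC}$. So $T_{\cC}$ is stochastically monotone, which gives the statements on size and unbiasedness.

If $\mathcal{H}_0$ is false, there are $0<p_1<\cdots<p_k<1$ and $r\in\R$ such that
\begin{equation*}
\rho(F^{-1}(p_1),\ldots,F^{-1}(p_k))<r<\rho(G^{-1}(p_1),\ldots,G^{-1}(p_k)).
\end{equation*}
Take $i_j=\lceil np_j\rceil$. By the consistency of sample quantiles, $T_{\cC}(\F_n)\leq K_{\mathbf{i}}(r)$ with probability tending to one. For a sample from $G$, the event $\rho(X_{(i_1)},\ldots,X_{(i_k)})\leq r$ forces $|G(X_{(i_j)})-p_j|>\delta$ for some $j$, where $\delta>0$ is fixed. By Hoeffding's inequality, $K_{\mathbf{i}}(r)$ is exponentially small in $n$. The union bound gives $c_{\alpha,n}\geq\alpha/\binom nk$, so $K_{\mathbf{i}}(r)\leq c_{\alpha,n}$ for large $n$.
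\end{proof}

\subsection{An example: testing \texorpdfstringless}
\label{sconcave}

For $s<0$, a density $f$ is $s$-concave if $f^s$ is convex on $S_F$. Let $G$ be uniform on $(0,1)$. Then $F\geq_{cr}G$ means that $F|_{S_F}\in\cC_4^-$, and Lemma~\ref{cross} gives
\begin{equation*}
F\geq_{cr}G\iff f\text{ is $(-1/2)$-concave}.
\end{equation*}
This class was used for density estimation by \citet{koenker}. It contains every log-concave density and the Student densities with at least one degree of freedom. Proposition~\ref{test} gives a consistent test of this hypothesis, with size exactly $\alpha$ at every $n\geq4$ and critical values determined by uniform samples. The test also has level $\alpha$ for the smaller hypothesis of log-concavity, and, unlike the finite sample test of \citet{dunn}, it does not split the sample.

The exponent $-1/2$ is the limit of this approach. The $s$-concave distributions are those that dominate the uniform in the transform order generated by the inverses of the maps in the unit-free family
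\begin{equation*}
\mathcal{B}_s=\{\psi\in\cD:(\psi')^s\text{ is convex}\}.
\end{equation*}
If $-1/2\leq s<0$, then $\mathcal{B}_s\subset\cC_4^-$. If $s<-1/2$, then $\mathcal{B}_s$ contains the affine maps, $e^x$, $-e^{-x}$, and a primitive of $x^{1/s}$ on $(0,\infty)$, for which $w=x^{-1/(2s)}$ is strictly concave. These maps exclude all eight families. By Theorem~\ref{main}, this order admits a nontrivial stochastically monotone statistic if and only if $s\geq-1/2$.

\end{document}

% Typesetting correction: the heading of Subsection 4.2 should read
% \subsection{An example: testing $s$-concavity}
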